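\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Qt}{\widetilde{Q}}
\newcommand{\mom}[1]{\langle #1\rangle}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\KL}{\mathsf{KL}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{On the Matrix Remainder in the MMSE Single Crossing Point Property for Strictly Degraded MIMO Gaussian Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper strengthens the single crossing point property of Bustin, Payar\'o, Palomar and Shamai. That property concerns the eigenvalues of $Q$, the MMSE matrix of a Gaussian input minus that of an arbitrary input. We assume finite second moments, a nonsingular Gaussian covariance, and channel matrices of full column rank. For two strictly degraded channels, we determine the increment of a congruent form of $Q$, up to constants, in the positive semidefinite order. The increment is equivalent to a matrix that measures, direction by direction, how far the outputs are from those of a decodable cloud center plus a Gaussian layer. The center is a latent variable of the outputs and may depend on the noise. One center serves all eigenvalues at once. The constants depend only on the gap between the channels, and do so with the optimal order. We also show that when the matrix SNR has a positive definite derivative every crossing is transversal, apart from eigenvalues that vanish identically because of an independent Gaussian factor. As an application, we describe the outputs of all nearly optimal inputs under an MMSE disturbance constraint.
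\end{abstract}

\section{Introduction}\label{sec:intro}
In the Gaussian channel with output
\begin{equation}\label{eq:mimo}
HX+N_0,\qquad N_0\sim\Nor(0,I),
\end{equation}
information and estimation are tied by the I-MMSE relationship \cite{GSV,PV}. Let $S=H^TH$ be the matrix SNR and let $E$ be the minimum mean-square error (MMSE) matrix of $X$. Along a smooth path of channels,
\begin{equation}\label{eq:immse}
\frac{d}{dt}I(X;H(t)X+N_0)=\frac12\tr\big(S'(t)E(t)\big).
\end{equation}
This identity has led to a proof of the entropy power inequality \cite{VG}, to power allocation rules \cite{LTV}, and to the MMSE curves of good codes \cite{MGS,BS,BSPS}. In converse proofs it is often paired with the single crossing point property: the MMSE of a scalar input crosses that of a Gaussian input at most once \cite{GWSV}.

Bustin, Payar\'o, Palomar and Shamai \cite{BPPS,BPPSfull} found a matrix form of this property. Let $E_G$ be the MMSE matrix of a Gaussian input $X_G\sim\Nor(0,C)$. Along a nondecreasing path of diagonal channels, each eigenvalue of $Q=E_G-E$ crosses zero at most once. Reeves, Pfister and Dytso \cite{RPD} treated general channel matrices, by showing that $E^{-1}-S$ is nondecreasing in $S$. These statements control the direction in which an eigenvalue crosses. They leave two questions. How fast must an eigenvalue move? And what does it mean for a few eigenvalues to stay near zero while the others are unrestricted?

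Closeness to a Gaussian is not the answer to the second question. It is the answer for a scalar input whose variance matches that of $X_G$ \cite{CPW}. However, a superposition code follows a Gaussian MMSE curve over a whole interval once its cloud center is decoded \cite{MGS,BS}. Gaussian mixtures obstruct the stability of the entropy power inequality in the same way \cite{CFP}, and the estimates in \cite{CFP,EM} assume log-concavity. So does the approximate splitting of a Gaussian factor in \cite{CF}. Closest in spirit to our work are Eldan, Lehec and Shenfeld \cite{ELS}, who proposed to measure stability by the distance to mixtures. They bounded a Wasserstein distance to mixtures by the log-Sobolev deficit, with a constant that depends on the dimension. Such a deficit is a sum over all directions, so it cannot isolate one eigenvalue.

We answer both questions for inputs with finite second moments, with $C\succ0$ and $H$ of full column rank. The matrix to follow is $\Qt=(I+CS)Q(I+SC)$, whose eigenvalues have the same signs as those of $Q$. To a candidate cloud center $V$ we attach a defect matrix $D(V)$. It is the sum of a relative Fisher information matrix, which measures the non-Gaussianity of the stronger output given $V$, and the MMSE matrix of $V$ at the weaker receiver. For $S_1\prec S_2$ we prove
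\begin{align*}
\Qt_2-\Qt_1&\preceq 2D(V)&&\text{for every }V,\\
\Qt_2-\Qt_1&\succeq (5+18/\ell)^{-1}D(V)&&\text{for some }V,
\end{align*}
where $\ell>0$ is a logarithmic gap between the channels. The factor $5+18/\ell$ has the optimal order. The center may depend on the noise, so this is a description of the law of the outputs; we do not claim a decomposition of $X$ itself. We also prove that crossings are transversal when $S'(t)\succ0$, with an exact description of the exceptional eigenvalues.

Section \ref{sec:def} defines the defect, and Section \ref{sec:prelim} collects identities for $\Qt$. The main results are proved in Section \ref{sec:main}. Section \ref{sec:info} translates them into relative entropy and mutual information, and Section \ref{sec:app} applies them to communication under an MMSE constraint.

\section{Definitions}\label{sec:def}
Throughout, $X\in\R^n$ has finite second moments and, without loss of generality, zero mean. We fix $C\succ0$ and assume $S\succ0$. Multiplying \eqref{eq:mimo} by $S^{-1}H^T$ gives a sufficient statistic, so we take the output to be
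\begin{equation}
Y=X+N,\qquad N\sim\Nor(0,\Sigma),\qquad \Sigma=S^{-1}.
\end{equation}
For a random vector $Z$ we write $\mom{Z}=\Ex\{ZZ^T\}$. In the positive semidefinite order, $\mom{Z}$ is convex in $Z$ and does not increase when $Z$ is replaced by a conditional expectation. Put
\begin{gather*}
E=\mom{X-\Ex\{X|Y\}},\qquad E_G=(C^{-1}+S)^{-1},\\
A=C+\Sigma,\qquad \Theta=A^{-1},\\
Q=E_G-E,\qquad \Qt=(I+CS)\,Q\,(I+SC).
\end{gather*}
Note that $I+CS=AS$. Subscripts on these quantities identify the channel.

Eigenvalues are listed in increasing order. We use Ostrowski's theorem \cite[Th.~4.5.9]{HJ}: if $Q$ is symmetric and $B$ is invertible, then $\lambda_i(BQB^T)=c_i\lambda_i(Q)$, where $c_i$ lies between the extreme eigenvalues of $BB^T$. In particular, $\lambda_i(\Qt)$ and $\lambda_i(Q)$ have the same sign.

\begin{definition}
A square integrable vector $V\in\R^n$, jointly distributed with $Y$, is a \emph{center} for $Y$ if there is a square integrable vector $\xi$, called a \emph{residual}, such that
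\begin{equation}\label{eq:center}
\Ex\{(Y-V-\xi)f(V,Y)\}=A\,\Ex\{\nabla_yf(V,Y)\}
\end{equation}
for all smooth compactly supported real functions $f$. We set
\[
r=\Ex\{\xi|V,Y\},\qquad F(Y|V)=\mom{r}\preceq\mom{\xi}.
\]
\end{definition}

The vector $r$ is itself a residual, and it does not depend on the choice of $\xi$. In terms of the conditional density,
\[
r=Y-V+A\nabla_y\log p(Y|V),
\]
with the gradient understood weakly. Thus $\Theta F(Y|V)\Theta$ is the Fisher information matrix of $P_{Y|V}$ relative to $\Nor(V,A)$, averaged over $V$. By mollification and cutoff, \eqref{eq:center} extends to every $C^1$ function with $f(V,Y)\in L^2$ and $\nabla_yf(V,Y)\in L^1$.

\begin{definition}
Let $S_1\preceq S_2$ and let $V$ be a center for $Y_2$. Realize $Y_1$ as $Y_2+N'$, where $N'\sim\Nor(0,\Sigma_1-\Sigma_2)$ is independent of $(V,Y_2)$. The \emph{defect} of $V$ is
\begin{equation}
D(V)=F(Y_2|V)+\mom{V-\Ex\{V|Y_1\}}.
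\end{equation}
The defect for a single channel is the case $S_1=S_2$. The \emph{gap} of the pair is the largest $\ell\ge0$ with $A_1\succeq e^{\ell}A_2$.
\end{definition}

The gap is positive exactly when $S_1\prec S_2$. The first term of $D(V)$ vanishes exactly when $(V,Y_1,Y_2)$ has the law it would have for the input $V+X_G$, with $X_G$ and the noise independent of $V$. The second term is the error of the weaker receiver in estimating $V$.

Finally, let $\varphi_X$ be the characteristic function of $X$. We denote by $\mathcal G$ the subspace of all $w$ such that $\varphi_X(\omega)e^{\omega^TC\omega/2}$ is constant on every line parallel to $w$. It does not depend on the channel. To interpret it, let $W$ be an $n\times k$ matrix with $W^TCW=I$. The columns of $W$ lie in $\mathcal G$ if and only if
\[
\varphi_X(\omega+Wa)=\varphi_X(\omega)e^{-|a|^2/2}
\]
for all $a$ and all $\omega$ with $W^TC\omega=0$. This says that $W^TX$ is standard Gaussian and independent of $X-CWW^TX$. Hence $\mathcal G$ describes the largest independent Gaussian factor that $X$ shares with $X_G$.

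\section{Preliminaries}\label{sec:prelim}
The density $p$ of $Y$ is smooth and positive. Let $\rho=-\nabla\log p$, let $K=-\nabla^2\log p$, and let $\Phi(y)$ be the covariance of $X$ given $Y=y$. This is also the covariance of $N$ given $Y=y$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\rho(y)=S\,\Ex\{N|Y=y\},\qquad K(y)=S-S\Phi(y)S.
\end{equation}
So all moments of $\rho(Y)$ and $K(Y)$ are bounded in terms of $S$ alone. The Fisher information matrix is
\[
J=\mom{\rho(Y)}=\Ex\{K(Y)\}=S-SES.
\]
Since $E_G=\Sigma-\Sigma\Theta\Sigma$, we have $Q=\Sigma(J-\Theta)\Sigma$, and therefore
\begin{equation}\label{eq:QJ}
\Qt=AJA-A.
\end{equation}
We also use the known derivative of the MMSE matrix along a $C^1$ path of positive definite matrices $S(t)$ \cite{PP,RPD}:
\begin{equation}\label{eq:Eprime}
E'=-\Ex\{\Phi(Y)S'\Phi(Y)\}.
\end{equation}

Define
\begin{gather*}
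M(y)=y-A\rho(y),\qquad \Psi(y)=A-AK(y)A,\\
L=\Ex\{\Psi(Y)\,\Theta\,\Psi(Y)\}.
\end{gather*}
The matrix $\Psi$ is symmetric, the Jacobian of $M$ is $\Psi\Theta$, and $\Ex\{\Psi(Y)\}=-\Qt$. We abbreviate $M_i(Y_i)$ and $\rho_i(Y_i)$ to $M_i$ and $\rho_i$.

The first lemma recasts known facts. Its second part rests on Blachman's score identity \cite{Bl}, and $M$ plays the role of the F\"ollmer drift in \cite{ELS}.

\begin{lemma}\label{lem:mono}
Along a $C^1$ path,
\begin{equation}\label{eq:Qprime}
\Qt'=\Ex\{\Psi(Y)\,\Theta'\,\Psi(Y)\},\qquad \Theta'=\Theta\Sigma S'\Sigma\Theta .
\end{equation}
If $S_1\preceq S_2$ and $Y_1=Y_2+N'$ as above, then
\begin{equation}\label{eq:mart}
\Ex\{M_2|Y_1\}=M_1,\qquad \Qt_2-\Qt_1=\mom{M_2-M_1}.
\end{equation}
\end{lemma}
\begin{proof}
We have $A'=\Sigma'=-\Sigma S'\Sigma$, which gives the formula for $\Theta'$. By \eqref{eq:tweedie} and \eqref{eq:Eprime},
\[
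J'=\Ex\{(I-S\Phi)S'(I-\Phi S)\}=-\Ex\{K\Sigma'K\}.
\]
Differentiating \eqref{eq:QJ} now yields
\[
\Qt'=-\Ex\{(I-AK)\Sigma'(I-KA)\}=\Ex\{\Psi\Theta'\Psi\}.
\]

For a test function $f$, integration by parts gives
\begin{align*}
\Ex\{\rho_2f(Y_1)\}&=\Ex\{\nabla f(Y_1)\}=\Ex\{\rho_1f(Y_1)\},\\
\Ex\{N'f(Y_1)\}&=(A_1-A_2)\Ex\{\rho_1f(Y_1)\}.
\end{align*}
Hence $\Ex\{M_2|Y_1\}=Y_1-(A_1-A_2)\rho_1-A_2\rho_1=M_1$, and so $\mom{M_2-M_1}=\mom{M_2}-\mom{M_1}$. Finally, $\Ex\{\rho(Y)Y^T\}=I$ implies
\[
\mom{M(Y)}=\mom{Y}-2A+AJA=\mom{X}-C+\Qt.\qedhere
\]
\end{proof}

By \eqref{eq:mart}, each eigenvalue of $\Qt$ is nondecreasing in $S$. This recovers the single crossing point property of \cite{BPPS,RPD} for $S\succ0$. The next lemma identifies the directions in which nothing moves.

\begin{lemma}\label{lem:kernel}
For any channel, $\Psi(y)w=0$ for all $y$ if and only if $w\in\mathcal G$.
\end{lemma}
\begin{proof}
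The gradient of $w^TM$ is $\Theta\Psi w$, and $\Ex\{M(Y)\}=0$. So the condition says that $w^TM\equiv0$, that is,
\[
(w^Ty)\,p(y)+w^TA\nabla p(y)=0\quad\text{for all }y.
\]
By the Fourier transform this is equivalent to
\[
w^T\nabla\varphi_Y(\omega)+(w^TA\omega)\varphi_Y(\omega)=0\quad\text{for all }\omega.
\]
The last equation says that $\varphi_Y(\omega)e^{\omega^TA\omega/2}=\varphi_X(\omega)e^{\omega^TC\omega/2}$ has zero derivative in the direction $w$.
\end{proof}

\section{A Remainder for each Eigenvalue}\label{sec:main}
The key step is a lower bound on the matrix $L$. To prove it, we run a stationary damped Langevin particle whose position has the law of $Y$. The particle behaves like an oscillator around the moving point $M$, and the motion of that point is governed by $L$. We stop at the instant when an exact oscillator has forgotten its initial position.

The same forgetting, without damping, is familiar from Hamiltonian Monte Carlo for Gaussian targets \cite{Neal}. Integration by parts through a deterministic shift of the path is a form of Bismut's method, used for such systems by Wang \cite{Wang}.

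\begin{lemma}\label{lem:core}
For any channel there is a center $V$ for $Y$ with
\begin{equation}\label{eq:core}
F(Y|V)\preceq4L,\qquad \mom{M(Y)-V}\preceq6L.
\end{equation}
\end{lemma}
\begin{proof}
Multiply $X$, $X_G$, $N$, $V$ and $\xi$ by $A^{-1/2}$. This preserves \eqref{eq:center} and transforms all matrices in \eqref{eq:core} by the same congruence. We may therefore assume $A=I$. Then $\rho(y)=y-M(y)$, the Jacobian of $M$ is $\Psi$, and $L=\Ex\{\Psi(Y)^2\}$.

In Steps 1--3 we assume that $X$ is bounded. The posterior cumulants are then bounded, and hence so are the first and second derivatives of $\rho$.

\emph{Step 1: The coupling.} Let $y_0\sim p$, $u_0\sim\Nor(0,I)$ and a standard Brownian motion $B$ in $\R^n$ be independent. Solve
\begin{equation}\label{eq:sde}
\begin{aligned}
dy_s&=u_s\,ds,\\
du_s&=-(\rho(y_s)+u_s)\,ds+\sqrt2\,dB_s .
\end{aligned}
\end{equation}
The drift is Lipschitz, so there is a unique strong solution. The product of $p$ and $\Nor(0,I)$ is the Gibbs measure of this equation and is invariant \cite[Ch.~6]{Pav}. Thus, for each $s$, $y_s\sim p$ and $u_s\sim\Nor(0,I)$ are independent.

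Put $\theta=4\pi/(3\sqrt3)$ and
\[
h(s)=\tfrac{2}{\sqrt3}\,e^{(s-\theta)/2}\sin\big(\tfrac{\sqrt3}{2}s\big).
\]
Its derivative is $\frac{2}{\sqrt3}e^{(s-\theta)/2}\sin(\frac{\sqrt3}{2}s+\frac\pi3)$. So $h$ increases on $[0,\theta]$, and
\begin{equation}\label{eq:h}
h''+h=h',\quad h(0)=0,\quad h(\theta)=1,\quad h'(\theta)=0.
\end{equation}
We take $V=M(y_0)$ and $Y=y_\theta$.

By \eqref{eq:sde} and \eqref{eq:h},
\[
d(hy_s+h'u_s)=h'M(y_s)\,ds+\sqrt2\,h'\,dB_s .
\]
Integrate this over $[0,\theta]$. In the first term on the right, integrate by parts, using the primitive $h-1$ of $h'$ and
\begin{equation}\label{eq:dM}
\tfrac{d}{ds}M(y_s)=\Psi(y_s)u_s .
\end{equation}
The result is
\begin{equation}\label{eq:decomp}
Y=V+Z+\int_0^\theta(1-h)\Psi(y_s)u_s\,ds,
\end{equation}
where $Z=h'(0)u_0+\sqrt2\int_0^\theta h'\,dB_s$.

\emph{Step 2: A residual.} Fix $w\in\R^n$ and define
\[
y^\epsilon_s=y_s+\epsilon h(s)w,\qquad u^\epsilon_s=u_s+\epsilon h'(s)w .
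\]
This pair starts at $(y_0,u_0+\epsilon h'(0)w)$. It solves \eqref{eq:sde} with $B$ replaced by $B^\epsilon_s=B_s+\int_0^sb^\epsilon_\sigma\,d\sigma$, where
\[
\sqrt2\,b^\epsilon_s=\epsilon(h''+h')w+\rho(y_s+\epsilon hw)-\rho(y_s).
\]
The adapted process $b^\epsilon/\epsilon$ is uniformly bounded. By \eqref{eq:h}, as $\epsilon\to0$ it converges uniformly to
\[
b_s=\sqrt2\,h'w-\tfrac{1}{\sqrt2}\,h\,\Psi(y_s)w .
\]
Define the density $\Lambda_\epsilon$ by
\begin{align*}
\log\Lambda_\epsilon={}&-\epsilon h'(0)w^Tu_0-\tfrac12\epsilon^2h'(0)^2|w|^2\\
&-\int_0^\theta (b^\epsilon_s)^TdB_s-\frac12\int_0^\theta|b^\epsilon_s|^2ds .
\end{align*}
By Girsanov's theorem, under this density $(y_0,u^\epsilon_0,B^\epsilon)$ has the original law of $(y_0,u_0,B)$. Since $y^\epsilon_\theta=Y+\epsilon w$, uniqueness for \eqref{eq:sde} gives, for every test function $f$,
\[
\Ex\{\Lambda_\epsilon f(V,Y+\epsilon w)\}=\Ex\{f(V,Y)\}.
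\]
The bound on $b^\epsilon/\epsilon$ allows us to differentiate at $\epsilon=0$:
\[
w^T\Ex\{\nabla_yf\}=\Ex\Big\{f\cdot\Big(h'(0)w^Tu_0+\int_0^\theta b_s^TdB_s\Big)\Big\}.
\]
Because $\Psi$ is symmetric, the inner bracket equals
\[
w^T\Big(Z-\frac1{\sqrt2}\int_0^\theta h\,\Psi(y_s)\,dB_s\Big).
\]
As $w$ is arbitrary, \eqref{eq:decomp} shows that \eqref{eq:center} holds with
\[
\xi=\int_0^\theta(1-h)\Psi(y_s)u_s\,ds+\frac1{\sqrt2}\int_0^\theta h\,\Psi(y_s)\,dB_s .
\]

\emph{Step 3: The estimates.} Fix $w$ and put $a=(w^TLw)^{1/2}$. Write $\|\cdot\|_2$ for the $L^2$ norm. By stationarity, for every $s$,
\[
\|w^T\Psi(y_s)u_s\|_2^2=\Ex\{|\Psi(y_s)w|^2\}=a^2 .
\]
We have $\theta<2.42$ and $0\le h\le1$, and \eqref{eq:h} gives
\[
\int_0^\theta h\,ds=1+h'(0)=1+e^{-\theta/2}\in(1.29,\,1.30).
\]
Minkowski's inequality and the It\^o isometry now give
\[
\|w^T\xi\|_2\le\big(1.13+\sqrt{0.65}\,\big)\,a\le2a .
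\]
Similarly, \eqref{eq:dM} gives $\|w^T(M(Y)-V)\|_2\le\theta a\le\sqrt6\,a$. Neither $V$ nor $\xi$ depends on $w$, so
\begin{equation}\label{eq:core2}
\mom{\xi}\preceq4L,\qquad\mom{M(Y)-V}\preceq6L .
\end{equation}

\emph{Step 4: Unbounded inputs.} Let $X^{(j)}=X\mathbf 1\{|X|\le j\}$. The output densities converge uniformly to $p$, together with their derivatives. Hence $M^{(j)}\to M$ and $\Psi^{(j)}\to\Psi$ locally uniformly. The moment bounds that follow from \eqref{eq:tweedie} are uniform in $j$, so $L^{(j)}\to L$.

The triples $(V^{(j)},Y^{(j)},\xi^{(j)})$ constructed above are bounded in $L^2$. A subsequence therefore converges in law to a triple $(V,Y,\xi)$ with $Y\sim p$, and $M^{(j)}(Y^{(j)})$ converges jointly to $M(Y)$. Identity \eqref{eq:center} passes to the limit by uniform integrability. So does \eqref{eq:core2}, by Fatou's lemma applied to each quadratic form.
\end{proof}

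The increment $\Qt_2-\Qt_1$ controls an average of $L$ over intermediate channels, and not its value at channel 2. We therefore need to carry a center from a weaker channel to a stronger one. The next lemma does so when the two matrices $A$ are proportional.

\begin{lemma}\label{lem:transfer}
Let $0<\gamma<1$ and define channel $0$ by $A_0=A_2/\gamma$. There is a center $V$ for $Y_2$, with a residual $\xi$, such that both $\mom{\xi}$ and $\mom{M_2-V}$ are at most $\Qt_2-\Qt_0+6L_0$.
\end{lemma}
\begin{proof}
Take $(V,Y_0)$ from Lemma \ref{lem:core}, with residual $r=r(V,Y_0)$. Given $(V,Y_0)$, draw $Y_2$ from the density $\pi(\cdot|Y_0)$, where
\[
\pi(z|y)=p_2(z)\,\phi(y-z)/p_0(y)
\]
and $\phi$ is the density of $\Nor(0,A_0-A_2)$. Then $(Y_0,Y_2)$ is a degraded pair, and $V-Y_0-Y_2$ is a Markov chain.

For a test function $f$ put $\bar f(v,y)=\int f(v,z)\pi(z|y)\,dz$. Since $(\nabla_y+\nabla_z)\log\pi=\rho_0(y)-\rho_2(z)$, integration by parts in $z$ gives
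\[
\nabla_y\bar f=\int\big[\nabla_zf+f\,(\rho_0(y)-\rho_2(z))\big]\pi(z|y)\,dz .
\]
The function $\bar f$ is bounded, and $|\nabla_y\bar f|$ is at most a constant times $1+|\rho_0(y)|$. So $\bar f$ may be used in \eqref{eq:center} for channel $0$. With $f$ evaluated at $(V,Y_2)$, this reads
\[
\Ex\{(Y_0-V-r)f\}=A_0\Ex\{\nabla_zf+(\rho_0-\rho_2)f\}.
\]
Multiplying by $\gamma$ and rearranging,
\[
A_2\Ex\{\nabla_zf\}=\Ex\{[Y_2-M_2+\gamma(M_0-V-r)]f\}.
\]
Thus $V$ is a center for $Y_2$, with residual
\[
\xi=(M_2-M_0)+(1-\gamma)(M_0-V)+\gamma r .
\]
By \eqref{eq:mart} and the Markov property, $M_2-M_0$ is orthogonal to all square integrable functions of $(V,Y_0)$, and its second moment is $\Qt_2-\Qt_0$. The bound on $\mom{\xi}$ follows from convexity and \eqref{eq:core}. The same argument applies to $M_2-V=(M_2-M_0)+(M_0-V)$.
\end{proof}

We can now determine the remainder in the single crossing point property.

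\begin{theorem}\label{th:main}
Let $X$ have finite second moments, let $C\succ0$, and let $0\prec S_1\prec S_2$ have gap $\ell$. Put $\Gamma=\Qt_2-\Qt_1$ and $c(\ell)=5+18/\ell$.
\begin{enumerate}
\item Every center $V$ for $Y_2$ satisfies $\Gamma\preceq2D(V)$.
\item There is a center $V^*$ for $Y_2$ with $D(V^*)\preceq c(\ell)\,\Gamma$.
\end{enumerate}
In particular, for all $i=1,\dots,n$ at once,
\[
\lambda_i(D(V^*))/c(\ell)\le\lambda_i(\Gamma)\le2\lambda_i(D(V^*)).
\]
\end{theorem}
\begin{proof}
1) Use functions of $y$ alone in \eqref{eq:center}. This gives $\Ex\{Y_2-V-r|Y_2\}=A_2\rho_2$, that is,
\begin{equation}\label{eq:proj}
M_2=\Ex\{V+r|Y_2\}=\Ex\{V+r|Y_1,Y_2\}.
\end{equation}
Let $\hat V=\Ex\{V|Y_1\}$. By \eqref{eq:mart}, $\Gamma$ is the MMSE matrix of $M_2$ given $Y_1$. Hence
\[
\Gamma\preceq\mom{M_2-\hat V}\preceq\mom{r+V-\hat V}\preceq2D(V).
\]

2) Consider the channels with $A(\tau)=e^\tau A_2$, $0\le\tau\le\ell$. They lie between channels 1 and 2, so $0\preceq\Qt_2-\Qt(\tau)\preceq\Gamma$. Along this path $\Theta'=-\Theta$, and \eqref{eq:Qprime} gives
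\[
\bar L:=\frac1\ell\int_0^\ell L(\tau)\,d\tau=\frac{\Qt_2-\Qt(\ell)}{\ell}\preceq\frac{\Gamma}{\ell}.
\]
In finite dimension, the mean of a function lies in the convex hull of its values. Thus $\bar L=\sum_jq_jL(\tau_j)$ for finitely many $\tau_j\in(0,\ell]$ and probabilities $q_j$.

With probability $q_j$, draw $(V^*,Y_2,\xi)$ from Lemma \ref{lem:transfer} with $\gamma=e^{-\tau_j}$. The law of $Y_2$ is unchanged. Identity \eqref{eq:center} is linear in the joint law, so $V^*$ is a center with residual $\xi$. Moreover,
\[
F(Y_2|V^*)\preceq\Gamma+6\bar L,\qquad\mom{M_2-V^*}\preceq\Gamma+6\bar L .
\]
Now generate $Y_1$ from $Y_2$ with fresh noise, and estimate $V^*$ by $M_1$:
\begin{align*}
\mom{V^*-\Ex\{V^*|Y_1\}}&\preceq2\mom{V^*-M_2}+2\mom{M_2-M_1}\\
&\preceq4\Gamma+12\bar L .
\end{align*}
Altogether $D(V^*)\preceq5\Gamma+18\bar L\preceq c(\ell)\Gamma$. The last claim holds because ordered eigenvalues respect the positive semidefinite order.
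\end{proof}

Strict degradedness is needed in part 2), and the dependence on the gap can be improved by at most an absolute factor.

\begin{proposition}\label{prop:sharp}
Any function of $\ell$ that can replace $c(\ell)$ in Theorem \ref{th:main} is at least $\max\{\frac12,\frac{1}{5(e^\ell-1)}\}$, already for $n=1$.
\end{proposition}
\begin{proof}
Take $C=\Sigma_2=\frac12$ and $A_1=e^\ell$. Let $X$ be Gaussian with variance tending to infinity. Then $J_1,J_2\to0$, so $\Gamma\to e^\ell-1>0$ by \eqref{eq:QJ}. The bound $\frac12$ follows from part 1) of Theorem \ref{th:main}.

For any center $V$ put $a=\|r\|_2$ and $b=\|V-\Ex\{V|Y_1\}\|_2$, so that $D(V)=a^2+b^2$. By \eqref{eq:proj},
\[
Y_2-\Ex\{V|Y_2\}=\rho_2+\Ex\{r|Y_2\}.
\]
Also $\|V-\Ex\{V|Y_2\}\|_2\le b$. Hence $\|Y_2-V\|_2\le\sqrt{J_2}+a+b$. Taking $f(v,y)=y-v$ in \eqref{eq:center} gives $1\le(\|Y_2-V\|_2+a)^2$. Therefore
\[
1-\sqrt{J_2}\le2a+b\le\sqrt{5D(V)},
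\]
and the second bound follows in the limit.
\end{proof}

\begin{remark}
A random center cannot be avoided. Let $n=1$ and $X=V+X_G$, where $V=\pm m$ with equal probabilities, independently of $X_G$. Then $F(Y_2|V)=0$, and a sign decision shows that $D(V)\to0$ as $m\to\infty$. So $\Gamma\to0$, although the outputs stay far from every Gaussian law.
\end{remark}

We next turn to paths, and to the crossing itself.

\begin{theorem}\label{th:path}
Let $X$ have finite second moments and let $C\succ0$. Let $S(t)\succ0$ be a $C^1$ path on an open interval, with $S'(t)\succ0$. Put $d=\dim\mathcal G$.
\begin{enumerate}
\item $Q(t)$ has at least $d$ zero eigenvalues for all $t$. Delete $d$ zeros from its spectrum, and let $\nu_1(t)\le\dots\le\nu_{n-d}(t)$ be the remaining eigenvalues. Each $\nu_i$ vanishes at most once. If $\nu_i(t_0)=0$, then $\nu_i$ is negative before $t_0$, positive after $t_0$, and
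\[
\liminf_{t\to t_0}\frac{\nu_i(t)}{t-t_0}>0 .
\]
\item Fix $t$, and let $\alpha>0$ satisfy $S'\succeq\alpha(S+SCS)$ at $t$. There is a center $V$ for $Y(t)$ whose single-channel defect satisfies
\begin{equation}\label{eq:speed}
\Qt'(t)\succeq\frac{\alpha}{10}\,D(V).
\end{equation}
If zero is a simple eigenvalue of $Q(t)$, with unit eigenvector $x$, then this eigenvalue has derivative at least $\frac{\alpha}{10}w^TD(V)w$, where $w=(I+SC)^{-1}x$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) For $w\in\mathcal G$, Lemma \ref{lem:kernel} gives $\Qt w=-\Ex\{\Psi(Y)w\}=0$. So $\Qt(t)$ is the direct sum of a zero block on $\mathcal G$ and a block on $\mathcal G^\perp$.

We have $\Theta'\succ0$, $p>0$, and $\Psi$ is continuous. By \eqref{eq:Qprime} and Lemma \ref{lem:kernel}, the second block therefore has a positive definite derivative at every $t$. By Weyl's inequality its ordered eigenvalues are strictly increasing, and their difference quotients have a positive lower limit at every point.

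Ostrowski's theorem multiplies the ordered eigenvalues of $\Qt(t)$ by positive factors, locally bounded away from zero, to give those of $Q(t)$. This remains true after $d$ zeros are deleted from both lists, and the claim follows.

2) Since $S+SCS=SAS$, the hypothesis on $\alpha$ is equivalent to $\Theta'\succeq\alpha\Theta$. Hence $\Qt'\succeq\alpha L$. The center of Lemma \ref{lem:core} has $D(V)\preceq4L+6L$, which proves \eqref{eq:speed}. A simple eigenvalue has derivative $x^TQ'x$, and this equals $w^T\Qt'w$ because $Qx=0$.
\end{proof}

The broadcast converse in \cite{BPPS} uses the implication $Q_1\succeq0\Rightarrow Q_2\succeq0$. It now has a remainder.

\begin{corollary}
If $0\prec S_1\prec S_2$ and $Q_1\succeq0$, then
\[
Q_2\succeq\frac{1}{c(\ell)}(I+CS_2)^{-1}D(V^*)(I+S_2C)^{-1},
\]
and $Q_2$ has rank exactly $n-\dim\mathcal G$.
\end{corollary}
\begin{proof}
We have $\Qt_2\succeq\Gamma$, so the inequality follows from Theorem \ref{th:main}. For the rank, apply Theorem \ref{th:path} along the line through $S_1$ and $S_2$.
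\end{proof}

\begin{remark}
Theorem \ref{th:main} and \eqref{eq:speed} also hold when every quantity is conditioned on a discrete $U$, with $(U,X)$ independent of the noise. One applies them for each value of $U$ and averages.
\end{remark}

\section{Connecting to Information Measures}\label{sec:info}
A bound on the matrix $F(Y|V)$ yields an entropy bound on every subspace. Let $W$ be an $n\times k$ matrix with $W^TAW=I$, and put
\[
G=W^T(Y-V),\qquad Y^\perp=Y-AWW^TY .
\]
Then $Y=Y^\perp+AW(W^TV+G)$. With $\KL$ denoting relative entropy in nats, define
\[
\mathcal K(W)=\KL\big(P_G\,\|\,\Nor(0,I)\big)+I(G;V,Y^\perp).
\]
This vanishes exactly when the layer $G$ is standard Gaussian and independent of the pair formed by the center and the rest of the output.

\begin{lemma}\label{lem:lsi}
Every center satisfies $2\mathcal K(W)\le\tr(W^TF(Y|V)W)$.
\end{lemma}
\begin{proof}
Use the coordinates $y=y^\perp+AWz$, where $z=W^Ty$. Then $\nabla_z=W^TA\nabla_y$, and \eqref{eq:center} gives
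\[
\Ex\{(G-W^Tr)f\}=\Ex\{\nabla_zf\}.
\]
Take for $f$ products of a function of $(v,y^\perp)$ and a function of $z$. It follows that, almost surely, the law of $G$ given $(V,Y^\perp)$ has a density $q$ with finite Fisher information, and that $\nabla\log q(G)+G=W^Tr$.

The Gaussian logarithmic Sobolev inequality \cite{Gross} states that
\[
2\,\KL\big(q\,\|\,\Nor(0,I)\big)\le\int|\nabla\log q(g)+g|^2q(g)\,dg .
\]
Averaging over $(V,Y^\perp)$ turns the left side into $2\mathcal K(W)$ and the right side into $\Ex\{|W^Tr|^2\}$.
\end{proof}

Consequently, $k$ slowly moving eigenvalues produce a nearly Gaussian layer of dimension $k$, whatever the other $n-k$ eigenvalues do.

\begin{corollary}\label{cor:split}
In the setting of Theorem \ref{th:main}, let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $A_2^{-1/2}\Gamma A_2^{-1/2}$, with orthonormal eigenvectors $e_i$. Put $W_k=A_2^{-1/2}[e_1\cdots e_k]$. For the pair $(V^*,Y_2)$ and every $k$,
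\begin{multline*}
2\mathcal K(W_k)+\Ex\big\{|W_k^T(V^*-\Ex\{V^*|Y_1\})|^2\big\}\\
\le c(\ell)(\mu_1+\dots+\mu_k).
\end{multline*}
If $Q_1\succeq0$, then $\mu_i\le\|S_2+S_2CS_2\|\,\lambda_i(Q_2)$, where $\|\cdot\|$ is the operator norm.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:lsi} and Theorem \ref{th:main}, the left side is at most
\[
\tr(W_k^TD(V^*)W_k)\le c(\ell)\tr(W_k^T\Gamma W_k).
\]
If $Q_1\succeq0$, then $A_2^{-1/2}\Gamma A_2^{-1/2}\preceq A_2^{1/2}S_2Q_2S_2A_2^{1/2}$, and Ostrowski's theorem gives the last claim.
\end{proof}

The defect also has a price in mutual information. For any channel put
\[
g=\tfrac12\log|I+CS|-I(X;Y).
\]

\begin{lemma}\label{lem:mi}
Let $0\prec S_1\prec S_2$ and $\Delta=\Theta_2-\Theta_1$. Define a middle channel by $\Theta_m=(\Theta_1+\Theta_2)/2$, and let $\ell$ be the gap of the pair $(S_1,S_m)$. There is a center $V$ for $Y_m$ whose defect for this pair satisfies
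\[
g_2-g_1\ge\frac12\tr(\Delta\Qt_1)+\frac{\tr(\Delta D(V))}{4c(\ell)} .
\]
\end{lemma}
\begin{proof}
Follow the path $\Theta(t)=\Theta_1+t\Delta$, $0\le t\le1$. Its noise covariance $\Theta(t)^{-1}-C$ decreases from $\Sigma_1$ to $\Sigma_2$. By \eqref{eq:immse} and the formula for $\Theta'$ in \eqref{eq:Qprime},
\[
2g'(t)=\tr(S'Q)=\tr(\Theta'\Qt)=\tr(\Delta\Qt(t)).
\]
For $t\le\frac12$ we have $\Qt(t)\succeq\Qt_1$. For $t\ge\frac12$, Theorem \ref{th:main} gives a center with $\Qt(t)\succeq\Qt_m\succeq\Qt_1+D(V)/c(\ell)$. Since $\Delta\succ0$, integration over $t$ completes the proof.
\end{proof}

\section{Application: Codes under an MMSE Constraint}\label{sec:app}
Let $X$ be an input of block length $n$, observed at two scalar SNRs, so that $S_i=\snr_iI$ with $0<\snr_1<\snr_2$. Receiver 2 is the intended one, and the MMSE at receiver 1 measures the disturbance caused there. For $0<\beta\le1$ the constraints are
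\begin{equation}\label{eq:constr}
\Ex\{|X|^2\}\le n,\qquad \tr E_1\le\frac{n\beta}{1+\beta\,\snr_1}.
\end{equation}
Bustin and Shamai \cite{BS} showed that the largest value of $I(X;Y_2)/n$ tends, as $n\to\infty$, to
\[
R^*=\frac12\log\frac{(1+\snr_1)(1+\beta\,\snr_2)}{1+\beta\,\snr_1},
\]
and that superposition codes attain this limit. We show that, at an intermediate receiver, the output of every nearly optimal input has a superposition structure. Put
\[
\eta_i=\frac{\snr_i}{1+\beta\,\snr_i},\quad\eta=\frac{\eta_1+\eta_2}{2},\quad\delta=\frac{\eta_2-\eta_1}{\eta_2+\eta_1},
\]
and let $Y_m$ be the output with noise covariance $(\eta^{-1}-\beta)I$.

\begin{corollary}
Let $X$ satisfy \eqref{eq:constr} and $I(X;Y_2)\ge n(R^*-\epsilon)$, for any block length $n$. There is a center $V$ for $Y_m$ such that, with $V-Y_m-Y_1$ a Markov chain,
\begin{multline*}
2\,\KL\big(P_{Y_m|V}\,\|\,\Nor(V,\eta^{-1}I)\,\big|\,P_V\big)\\
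+\eta\,\Ex\big\{|V-\Ex\{V|Y_1\}|^2\big\}\le\frac{46\,n\epsilon}{\delta^2}.
\end{multline*}
\end{corollary}
\begin{proof}
Apply Lemma \ref{lem:mi} with $C=\beta I$. Then $\Theta_i=\eta_iI$ and $\Delta=2\delta\eta I$. The gap is $\ell=-\log(1-\delta)\ge\delta$, so $c(\ell)\le23/\delta$.

The MMSE constraint says that $\tr Q_1\ge0$, and hence $\tr(\Delta\Qt_1)\ge0$. The power constraint gives $I(X;Y_1)\le\frac n2\log(1+\snr_1)$. Therefore
\[
n\epsilon\ge nR^*-I(X;Y_2)\ge g_2-g_1\ge\frac{\delta^2}{46}\,\eta\tr D(V).
\]
Lemma \ref{lem:lsi} with $W=\sqrt\eta\,I$ bounds the left side of the claim by $\eta\tr D(V)$.
\end{proof}

Thus a rate loss of $\epsilon$ per symbol forces a cloud center that the unintended receiver estimates with error $O(\epsilon)$ per symbol. Around that center, the intermediate output is Gaussian to within $O(\epsilon)$ nats per symbol. Both bounds are uniform in the block length.

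\end{document}
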